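\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Kalman Formula for the Minimal Time of Non-Diagonal Parabolic Systems with M\"untz Spectrum and Delay Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider parabolic boundary control systems with a constant input delay $\tau$. The generator has compact resolvent, its adjoint has complete root vectors, and its eigenvalues satisfy the M\"untz condition. We assume no Riesz basis, no spectral gap and no bound on the Jordan blocks. We prove that the minimal null control time equals $\max\{\tau,T_K\}$, where $T_K$ is the upper exponential rate at which the Kalman matrices of the spectral truncations degenerate. The same number is the upper exponential growth rate of the best overshoot in rapid stabilization. When it is finite and the resolvent is trace class, an explicit proportional feedback comes arbitrarily close to this rate. For finitely many inputs, the M\"untz condition is necessary for null controllability. As an application, we compute the minimal time for one-dimensional heat equations with a nonlocal boundary condition given by measures. A three-point condition already produces every value of $T_K$ in $[0,\infty]$. These minimal times persist in cylinders of any dimension, controlled from an open part of one face.
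\end{abstract}

\section{Introduction}
This paper concerns the boundary control system
\begin{equation}\label{sys}
\frac{d}{dt}y(t)=\mathcal Ay(t),\qquad \mathcal By(t)=u(t-\tau),\qquad y(0)=y_o,
\end{equation}
where $\tau\ge0$ and $u=0$ on $[-\tau,0)$. The diagonal case was stabilized in \cite{LP}. Munteanu \cite{M} allowed eigenvalues that are not semi-simple. Assuming a Riesz basis adapted to the spectrum and a Kalman-type rank condition, he gave an explicit proportional feedback. A rank condition only tells whether stabilization is possible. We ask how soon the state can be brought to rest, and whether the explicit feedback acts as early as the best control. Both answers can be read from the Kalman matrix, and no basis is needed.

Let $H$ and $U$ be complex Hilbert spaces of states and controls, and put $A:=-\mathcal A|_{\ker\mathcal B}$. Let $D_zv$ solve $(\mathcal A+z)D=0$, $\mathcal BD=v$. As usual, \eqref{sys} is understood as
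\begin{equation}\label{abs}
y'+Ay=Bw,\qquad w(t):=u(t-\tau),\qquad y(0)=y_o,
\end{equation}
with $B=(A-z)D_z\in\mathcal L(U,\mathcal D(A^*)')$. Only the form \eqref{abs} is used, so distributed controls are allowed too.

\medskip
\noindent\textit{Assumption 1.} The operator $-A$ generates an analytic $C_0$-semigroup and has compact resolvent.

\smallskip
We fix $c>0$ and $\theta<\pi/2$ such that $\|(A-z)^{-1}\|\le C(1+|z|)^{-1}$ outside the open sector $\Sigma=\{|\arg(z+c)|<\theta\}$.

\medskip
\noindent\textit{Assumption 2.} For some $\eta\in(0,1)$, the operator $D_z=(A-z)^{-1}B$ satisfies $\|D_z\|\le C(1+|z|)^{-\eta}$ outside $\Sigma$.

\smallskip
Integration along $\partial\Sigma$ gives $\|e^{-tA}B\|\le Ct^{\eta-1}$ for $0<t\le1$. So bounded controls produce continuous $H$-valued mild solutions.

\medskip
\noindent\textit{Assumption 3.} The root vectors (generalized eigenvectors) of $A^*$ span a dense subspace of $H$.

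\smallskip
The \emph{index} of an eigenvalue is the size of its largest Jordan block. We list the eigenvalues $\lambda_1,\lambda_2,\dots$ of $A$ by increasing real part, each repeated according to its index.

\medskip
\noindent\textit{Assumption 4} (M\"untz condition). $\sum_j(1+|\lambda_j|)^{-1}<\infty$.

\smallskip
Given Assumption 1, Assumptions 3 and 4 hold whenever $(A+c)^{-1}$ is trace class (Remark \ref{trace}). This covers second-order systems on a bounded interval with $\mathcal D(A)\subset H^2$, whatever the coupling and the boundary conditions. It also covers fourth-order problems with $\mathcal D(A)\subset H^4$ on smooth bounded domains of dimension two or three.

For $\rho>0$, let $P_\rho$ be the Riesz projection for the eigenvalues with $\Re\lambda\le\rho$, and set
\[
\Lambda:=A|_{P_\rho H},\qquad L:=P_\rho B,\qquad N=N(\rho):=\#\{j:\Re\lambda_j\le\rho\}.
\]
The normalized Kalman matrix is
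\[
K_\rho:=\big[\,L\quad(\Lambda/\rho)L\quad\cdots\quad(\Lambda/\rho)^{N-1}L\,\big]:U^N\to P_\rho H.
\]
For a bounded set $\Y\subset H$ containing a nonzero vector we define, with $\inf\emptyset=\infty$,
\begin{equation}\label{TK}
\kappa_\rho(\Y):=\sup_{y\in\Y}\inf\{\|v\|:K_\rho v=P_\rho y\},\qquad
T_K(\Y):=\limsup_{\rho\to\infty}\frac{\log^+\kappa_\rho(\Y)}{\rho}.
\end{equation}
When $\Y$ is omitted, it is the unit ball. Then $1/\kappa_\rho$ is the smallest singular value of $K_\rho^*$, computed in the coordinates $\langle y,\psi_i\rangle$, where $(\psi_i)$ is an orthonormal basis of $P_\rho^*H$.

We compare $T_K$ with two quantities. The \emph{minimal time} $T_{\min}(\Y)$ is the infimum of all $T$ such that every $y_o\in\Y$ can be steered to $y(T)=0$, by controls bounded in $L^\infty$ uniformly in $y_o$. For the unit ball the uniformity is automatic, by the closed graph theorem. The \emph{best overshoot} at decay rate $\omega$ is
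\[
M(\omega,\Y):=\sup_{y_o\in\Y}\ \inf_u\ \sup_{t\ge0}\ e^{\omega t}\big(\|y(t)\|+\|u(t-\tau)\|\big).
\]

These quantities are nontrivial even for the heat equation. Consider
\begin{equation}\label{three}
y_t=y''\ \text{ in }(0,\pi),\qquad y(t,0)=u(t-\tau),\qquad y(t,0)+y(t,\xi\pi)+y(t,\pi)=0,
\end{equation}
with $\xi\in(0,1)$ irrational. We shall see that every $K_\rho$ has full rank, so the system can be stabilized at any rate. Nevertheless, $T_K$ takes every value in $[0,\infty]$ as $\xi$ varies.

\section{The main result}

\begin{theorem}\label{main}
Under Assumptions 1--4, for every $\tau\ge0$ and every bounded set $\Y\subset H$ containing a nonzero vector,
\[
T_{\min}(\Y)=\limsup_{\omega\to\infty}\frac{\log M(\omega,\Y)}{\omega}=\max\{\tau,T_K(\Y)\}.
\]
If $t_0$ exceeds this number, the input $w=u(\cdot-\tau)$ that steers $y_o\in\Y$ to zero can be taken continuous and supported in an arbitrarily small neighbourhood of $t_0$.
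\end{theorem}

Thus the delay and the loss caused by the spectral structure do not add up: a delay shorter than $T_K$ does not change the minimal time. Also, stabilizability at all rates $\omega$ with overshoot $e^{(T+o(1))\omega}$ implies null controllability in every time larger than $T$. The choice $\Y=\{y_o\}$ gives the minimal time of each initial state.

We next describe the feedback. Put
\[
\gamma_k:=\Big(2+\frac kN\Big)\rho,\qquad L_k:=(\gamma_k-\Lambda)^{-1}L\quad(1\le k\le N),\qquad G:=\sum_{k=1}^NL_kL_k^*,
\]
and, for $t\ge0$,
\begin{equation}\label{fb}
u(t)=-\sum_{k=1}^NL_k^*G^{-1}Z(t),\qquad
Z(t):=e^{-\tau\Lambda}P_\rho y(t)+\int_{t-\tau}^te^{-(t-s)\Lambda}Lu(s)\,ds.
\end{equation}
This is the proportional law of \cite{Mbook,M}, which goes back to Barbu \cite{Ba}, composed with Artstein's predictor \cite{Ar}. Only the choice of the $\gamma_k$ is ours.

\begin{theorem}\label{feed}
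Suppose that Assumptions 1 and 2 hold, that $(A+c)^{-1}$ is trace class, and that $T_K<\infty$. Let $\epsilon>0$ and $T>(1+\epsilon)\max\{\tau,T_K\}$. For all large $\omega$, with $\rho=(1+\epsilon)\omega$, the matrix $G$ is invertible and the closed-loop system \eqref{abs}, \eqref{fb} satisfies
\[
\|y(t)\|+\|u(t-\tau)\|\le e^{-\omega(t-T)}\|y_o\|,\qquad t\ge0,\ y_o\in H.
\]
\end{theorem}

By Theorem \ref{main}, no choice of controls gives this estimate for all large $\omega$ when $T<\max\{\tau,T_K\}$.

\begin{theorem}\label{finite}
Suppose that Assumptions 1--3 hold and $\dim U<\infty$. Then $T_{\min}<\infty$ if and only if Assumption 4 holds and $T_K<\infty$.
\end{theorem}

So, with finitely many inputs, the minimal time is determined for every system satisfying Assumptions 1--3.

The moment method for parabolic control goes back to Fattorini and Russell \cite{FR}, and positive minimal times to Dolecki \cite{Do}. The Kalman matrices of all truncations were used in \cite{A11} for coupled heat equations with a spectral gap. The closest results to Theorem \ref{main} are of two kinds. Ammar Khodja, Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{A14} computed $T_{\min}$ under the M\"untz condition for one input, simple eigenvalues and a Riesz basis of eigenvectors. The block moment method of Benabdallah, Boyer and Morancey \cite{BBM}, extended to general inputs in \cite{BM}, needs no basis and handles subspaces of initial states. It requires instead a uniform bound on the number of eigenvalues in discs of a fixed radius, and on the length of the Jordan chains. It yields finer cost estimates than ours. Theorem \ref{main} removes both sets of restrictions at once. See also \cite{A19} for a quantitative Fattorini--Hautus test and \cite{LPT} for null controllable data of cascade systems.

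For stabilization, the qualitative non-diagonal theory is in \cite{BT}. Recent quantitative results use Riccati equations \cite{X1}, modal decomposition \cite{X2} or Fredholm backstepping \cite{GH}. We know of no earlier identity between the growth rate of the overshoot and a positive minimal time, nor of an explicit feedback that reaches this rate.

\section{Proof of the main result}
The idea is to avoid separating the eigenvalues from one another. We build a partition of unity on the spectrum, with overlapping pieces of width proportional to $\rho$, and use it to glue the solutions of the equations $K_\rho v=P_\rho y_o$. Each piece involves $o(\rho)$ eigenvalues, so all the interpolations cost only $e^{o(\rho)}$.

Let $\rho_*=\max\{3,c\}$ and $Q_\rho=\overline\Sigma\cap\{\Re z\le\rho\}$. Fix $R\ge1$ with $Q_\rho\subset\{|z|\le R\rho\}$ for all $\rho\ge\rho_*$, and put $R_1=R+1$. From now on $\rho\ge\rho_*$. Assumption 4 gives
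\[
\eps(\rho):=\sup_{r\ge\rho}\Big(\frac{N(r)+\log r}{r}+\sum_{\Re\lambda_j>r}\frac1{|\lambda_j|}\Big)\longrightarrow0\qquad(\rho\to\infty),
\]
because $N(r)\le J+Rr\sum_{j>J}|\lambda_j|^{-1}$ for every large $J$.

We write $\langle s\rangle=\max\{1,|s|\}$ and $\widehat w(z)=\int e^{zt}w(t)\,dt$. For a polynomial $p(z)=\sum v_k(z/\rho)^k$ with coefficients in $U$ or $\mathbb C$, set $|p|_\rho=\sum\|v_k\|$. Then $\|p(z)\|\le|p|_\rho\langle z/\rho\rangle^{\deg p}$. For $J\subset\mathbb R$, the notation ``$F_1\equiv F_2$ on $J$'' means that $F_1-F_2$ vanishes at each eigenvalue with real part in $J$, at least to the order of its index. We omit $J$ when $J=\mathbb R$.

For a $U$-valued function $F$ holomorphic near the spectrum of $\Lambda$, let
\[
\Phi_\rho(F):=\frac1{2\pi i}\oint(z-\Lambda)^{-1}LF(z)\,dz.
\]
This vector depends only on the class of $F$ on $(-\infty,\rho]$. For scalar $f$, and for $p$ as above with $\deg p<N$,
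\begin{equation}\label{Phi}
\Phi_\rho(p)=K_\rho v,\qquad \Phi_\rho(fF)=f(\Lambda)\Phi_\rho(F),\qquad P_r\Phi_\rho=\Phi_{\min\{r,\rho\}}.
\end{equation}
Projecting \eqref{abs}, we obtain
\begin{equation}\label{duh}
e^{t\Lambda}P_\rho y(t)=P_\rho y_o+\Phi_\rho\big(\widehat{w1_{[0,t]}}\big).
\end{equation}

\begin{lemma}\label{int}
Let $Q\subset Q_\rho$ be convex, $z_1,\dots,z_n\in Q$ (repetitions allowed) and $0<\delta\le1$. If $F$ is holomorphic and bounded by $m$ on the $\delta\rho$-neighbourhood of $Q$, then its Hermite interpolant $p$ at these nodes satisfies $|p|_\rho\le m(R_1/\delta)^n$.
\end{lemma}
\begin{proof}
The Hermite--Genocchi formula and Cauchy's inequality bound the divided differences:
\begin{equation}\label{dd}
\|F[z_1,\dots,z_{k+1}]\|\le\frac1{k!}\sup_Q\|F^{(k)}\|\le m(\delta\rho)^{-k}.
\end{equation}
Also $|\prod_{i\le k}(z-z_i)|_\rho\le(R_1\rho)^k$. Sum Newton's formula over $k<n$, using $R_1/\delta\ge2$.
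\end{proof}

In the next two statements $\delta\in(0,1/4)$ is fixed, and $C$ depends only on $\delta$ and $R$. We use the function $\sigma(z)=\sinh(z/R_1)/(z/R_1)$. For an integer $k\ge4R_1^2$ and real $s$,
\begin{equation}\label{sig}
\begin{gathered}
|\sigma(z)|\le e^{|z|},\qquad |\sigma(z)|\ge e^{-|z|/R_1}\ \text{ if }|z|\le R_1,\\
|\sigma(is)|\le R_1\langle s\rangle^{-1},\qquad |\sigma(is)|^{2k}\le(1+s^2)^{-1}.
\end{gathered}
\end{equation}
The first two bounds follow from the Taylor series, and the third is clear. The last follows from Bernoulli's inequality and $(\sin t/t)^2\le(1+t^2/4)^{-1}$. This inequality is obvious for $|t|\ge2$, and for $|t|\le2$ it follows from $|\sin t/t|\le\cos(t/2)$.

The infinite product in the next proof is of a classical kind in M\"untz approximation; compare \cite{LK}.

\begin{lemma}\label{cut}
There is an entire function $\chi$ of exponential type at most $C\eps(\rho)$ such that $\chi\equiv1$ on $(-\infty,\rho]$, $\chi\equiv0$ on $((1+\delta)\rho,\infty)$, and
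\[
|\chi(is)|\le e^{C\eps(\rho)\rho}\langle s/\rho\rangle^{N(\rho)},\qquad s\in\mathbb R.
\]
\end{lemma}
\begin{proof}
With $k=\lceil4R_1^2\rceil$, put
\[
E(z)=\prod_{\Re\lambda_j>(1+\delta)\rho}\Big(1-\frac{z^2}{\lambda_j^2}\Big)\,\sigma\Big(\frac z{|\lambda_j|}\Big)^{2k}.
\]
By \eqref{sig}, $|E(z)|\le e^{C\eps(\rho)|z|}$ and $|E(is)|\le1$.

Let $z$ lie within $\delta\rho/2$ of $Q_\rho$. Then $|z|\le R_1\rho$ and $|\Re z|\le(1+\delta/2)\rho$. For each $\lambda_j$ in the product we get $|\lambda_j\pm z|\ge\frac\delta4\Re\lambda_j\ge\frac\delta{4R}|\lambda_j|$. Hence
\[
\Big|1\pm\frac z{\lambda_j}\Big|^{-1}\le1+\frac{|z|}{|\lambda_j\pm z|}\le e^{C\rho/|\lambda_j|}.
\]
Together with the lower bound in \eqref{sig}, this gives $|1/E(z)|\le e^{C\eps(\rho)\rho}$. By Lemma \ref{int}, the interpolant $g$ of $1/E$ at $\lambda_1,\dots,\lambda_{N(\rho)}$ satisfies $|g|_\rho\le e^{C\eps(\rho)\rho}$. Take $\chi=Eg$.
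\end{proof}

Given $\rho_0\ge\rho_*$, let $\rho_n=(1+\delta)^n\rho_0$ for $n\ge0$, and $\eps_0=\eps(\rho_0)$. Let $\chi_n$ be the function of Lemma \ref{cut} for $\rho_n$. We set $\chi_{-1}=0$ and $\rho_{-1}=-\infty$.

\begin{proposition}\label{glue}
Let $t_0>0$, and let $p_n$ be scalar or $U$-valued polynomials of degree at most $N(\rho_{n+1})$. There are continuous functions $w_n$, supported in $|t-t_0|\le C\eps_0$ and depending continuously on $t_0$, such that $\widehat w_n\equiv(\chi_n-\chi_{n-1})p_n$ and
\begin{align*}
\|w_0\|_\infty&\le|p_0|_{\rho_1}\exp\big((C\eps_0+2t_0)\rho_1\big),\\
\|w_n\|_\infty&\le|p_n|_{\rho_{n+1}}\exp\big((C\eps_0-(1-3\delta)t_0)\rho_{n+1}\big),\qquad n\ge1.
\end{align*}
\end{proposition}
\begin{proof}
Write $\rho=\rho_{n+1}$ and $N=N(\rho)$, so that $N+\log\rho\le\eps_0\rho$. Put $m(z)=\sigma(z/\rho)^{3N+2}$. Let $g$ interpolate $e^{-t_0z}/m(z)$ at the $\lambda_j$ with $\rho_{n-1}<\Re\lambda_j\le\rho$.

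On the $\delta\rho$-neighbourhood of $Q_\rho\cap\{\Re z\ge\rho_{n-1}\}$ we have $|m|\ge e^{-3N-2}$. There we also have $\Re z\ge a_n\rho$, where $a_0=-2$ and $a_n=1-3\delta$ for $n\ge1$. Lemma \ref{int} gives $|g|_\rho\le\exp((C\eps_0-a_nt_0)\rho)$.

The entire function $F=(\chi_n-\chi_{n-1})\,m\,g\,p_n$ has type at most $C\eps_0$. By Lemma \ref{cut} and \eqref{sig},
\[
\|F(is)\|\le|p_n|_\rho\exp\big((C\eps_0-a_nt_0)\rho\big)\,\langle s/\rho\rangle^{-2}.
\]
By the Paley--Wiener theorem, $F=\widehat f$ with $f$ continuous and supported in $[-C\eps_0,C\eps_0]$. Moreover $2\pi\|f\|_\infty\le\int\|F(is)\|\,ds$. Since $\rho\le e^{\eps_0\rho}$, the function $w_n=f(\cdot-t_0)$ has the stated bounds. It depends continuously on $t_0$, because $g$ does.

Finally, $\widehat w_n=e^{t_0z}F$. We have $e^{t_0z}mg\equiv1$ on $(\rho_{n-1},\rho_{n+1}]$, and $\chi_n-\chi_{n-1}\equiv0$ outside this interval.
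\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T_S=\limsup_{\omega\to\infty}\omega^{-1}\log M(\omega,\Y)$. We prove
\[
\max\{\tau,T_K(\Y)\}\le T_S\le T_{\min}(\Y)\le\max\{\tau,T_K(\Y)\}.
\]

\emph{First inequality.} We have $M(\omega,\Y)\ge e^{\omega\tau}\|e^{-\tau A}y_o\|$ for $y_o\in\Y$, and analytic semigroups are injective. So $T_S\ge\tau$.

Now suppose that $\|y(t)\|+\|w(t)\|\le me^{-\omega t}$, where $\omega=(1+2\delta)\rho$. Letting $t\to\infty$ in \eqref{duh} gives $\Phi_\rho(-\widehat w)=P_\rho y_o$. On $\Re z\le(1+\delta)\rho$ we have $\|\widehat w\|\le m/(\delta\rho)$. Replace $\widehat w$ by its interpolant at $\lambda_1,\dots,\lambda_N$. Lemma \ref{int} and \eqref{Phi} yield
\[
\kappa_\rho(\Y)\le\frac{(R_1/\delta)^{N(\rho)}}{\delta\rho}\,M\big((1+2\delta)\rho,\Y\big).
\]
Since $N(\rho)=o(\rho)$, we get $T_K(\Y)\le(1+2\delta)T_S$. Let $\delta\to0$.

\emph{Second inequality.} Extend uniformly bounded null controls on $[0,T]$ by zero. This gives $M(\omega,\Y)\le Ce^{\omega T}$, with $C$ independent of $\omega$.

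\emph{Third inequality.} Let $t_0>\max\{\tau,T_K(\Y)\}$ and $0<h<t_0-\tau$. Choose $\delta$ and $T_1$ with $T_K(\Y)<T_1<(1-3\delta)t_0$. If $\rho_0$ is large, then by \eqref{TK} every $y_o\in\Y$ admits polynomials $p_n$ of degree less than $N(\rho_{n+1})$ with
\[
\Phi_{\rho_{n+1}}(p_n)=P_{\rho_{n+1}}y_o,\qquad |p_n|_{\rho_{n+1}}\le e^{T_1\rho_{n+1}}.
\]
Take $\rho_0$ so large that, in addition, $C\eps_0<\min\{h,(1-3\delta)t_0-T_1\}$. Let $w_n$ be given by Proposition \ref{glue}. The series $w=-\sum_nw_n$ converges uniformly, with a bound independent of $y_o$. Its sum is supported in $[t_0-h,t_0+h]\subset(\tau,\infty)$.

Fix $\rho$. The vector $\Phi_\rho(p_n)-P_\rho y_o$ has components only along eigenvalues with real part larger than $\rho_{n+1}$. It is therefore annihilated by $(\chi_n-\chi_{n-1})(\Lambda)$. By \eqref{Phi},
\[
\Phi_\rho(\widehat w)=-\sum_{n\ge0}(\chi_n-\chi_{n-1})(\Lambda)P_\rho y_o=-P_\rho y_o,
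\]
because $\chi_n(\Lambda)=I$ once $\rho_n\ge\rho$. Thus \eqref{duh} gives $P_\rho y(t_0+h)=0$ for every $\rho$. By Assumption 3, $y(t_0+h)=0$.
\end{proof}

The interpolation in the first step applies equally to null controls bounded in $L^1(0,T;U)$, for which $\|\widehat w\|\le e^{(1+\delta)\rho T}\|w\|_{L^1}$ on $\Re z\le(1+\delta)\rho$. So the minimal time is the same for $L^2$ controls.

For the feedback we must also estimate the state. The norm of $P_\rho$ may grow arbitrarily fast, so we do not estimate the two spectral components separately.

\begin{lemma}\label{state}
Suppose that Assumptions 1 and 2 hold and $(A+c)^{-1}$ is trace class. Fix $\epsilon>0$ and let $\omega=\rho/(1+\epsilon)$. If $y'+Ay=Bw$, $\|w(t)\|\le me^{-2\rho t}$ and $P_\rho y(t)=O(e^{-2\rho t})$, then
\[
\|y(t)\|\le e^{o(\rho)}\big(\|y(0)\|+m\big)e^{-\omega t},\qquad t\ge0,
\]
where $o(\rho)$ is independent of $y$, $w$ and $t$.
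\end{lemma}
\begin{proof}
Normalize $\|y(0)\|+m=1$. On $\ker P_\rho$ the analytic semigroup has growth bound less than $-\rho$. So $y(t)=O(e^{-\rho t})$, with a constant on which we have no information. Hence $\widehat y$ is holomorphic in $\Re z<\rho$. Off the spectrum,
\begin{equation}\label{lap}
\widehat y(z)=(A-z)^{-1}y(0)+D_z\widehat w(z),\qquad D_z=\big(I+(z+c)(A-z)^{-1}\big)D_{-c}.
\end{equation}

Let $s_j$ be the singular values of $S=(A+c)^{-1}$. Put $d(\zeta)=\det(I-\zeta S)$ and $E(r)=\prod_j(1+rs_j)$, so that $\log E(r)=o(r)$. The classical determinant estimates \cite[Chapters IV and V]{GK} state that
\[
|d(\zeta)|\le E(|\zeta|),\qquad \|(I-\zeta S)^{-1}\|\le E(|\zeta|)/|d(\zeta)|.
\]
Let $\Delta_\rho$ be the disc $|z+c|\le(R+2)\rho$. By \eqref{lap},
\[
\|\widehat y(z)\|\le e^{o(\rho)}/|d(z+c)|\qquad\text{for }z\in\Delta_\rho,\ \Re z<\rho.
\]
Since $\log|d|$ is subharmonic and $d(0)=1$, the area mean of $\log^+(1/|d(z+c)|)$ over $\Delta_\rho$ is at most $\log E((R+2)\rho)=o(\rho)$.

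Take $z_0\in\Sigma$ with $\Re z_0=\omega$. The disc of radius $(\rho-\omega)/2$ about $z_0$ lies in $\Delta_\rho\cap\{\Re z<\rho\}$ and occupies a fixed fraction of $\Delta_\rho$. As $\log\|\widehat y\|$ is subharmonic, we get $\|\widehat y(z_0)\|\le e^{o(\rho)}$. Outside $\Sigma$, \eqref{lap} gives $\|\widehat y(z)\|\le C(1+|z|)^{-1}+C\|\widehat w(z)\|$. Plancherel's theorem on the line $\Re z=\omega$ now yields $\|e^{\omega t}y\|_{L^2(0,\infty;H)}\le e^{o(\rho)}$.

For $t\ge1/\rho$, choose $s\in[t-1/\rho,t]$ with $e^{\omega s}\|y(s)\|\le\sqrt\rho\,e^{o(\rho)}$. For $t<1/\rho$, take $s=0$. Duhamel's formula gives $\|y(t)\|\le C\|y(s)\|+C\sup_{[s,t]}\|w\|$, and the lemma follows.
\end{proof}

\begin{remark}\label{trace}
If $P_\rho y_o=0$ for all $\rho$, the lemma with $w=0$ and $\rho\to\infty$ gives $e^{-tA}y_o=0$ for all $t>0$, so $y_o=0$. This recovers the classical fact that a trace class resolvent implies Assumption 3. It implies Assumption 4 by Weyl's inequality.
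\end{remark}

\begin{proof}[Proof of Theorem \ref{feed}]
We first bound $G^{-1}$. Let $Y=\Phi_\rho(p)$ with $\deg p<N$, and put $\Pi(z)=\prod_k((\gamma_k-z)/\rho)$. By Lemma \ref{int}, the interpolant $\tilde p$ of $\Pi p$ at $\lambda_1,\dots,\lambda_N$ satisfies $|\tilde p|_\rho\le C^N|p|_\rho$. In partial fractions,
\[
\frac{\tilde p(z)}{\Pi(z)}=\sum_{k=1}^N\frac{x_k}{\gamma_k-z},\qquad x_k=\rho\,\tilde p(\gamma_k)\prod_{l\ne k}\frac N{l-k}.
\]
Since $N^{N-1}/((k-1)!\,(N-k)!)\le(2e)^N$, we have $\|x_k\|\le\rho\,C^N|p|_\rho$. Moreover $\tilde p/\Pi\equiv p$ on $(-\infty,\rho]$, so $Y=\sum_kL_kx_k$.

For large $\rho$ the map $K_\rho$ is onto, because $T_K<\infty$. Hence $G$ is invertible. The Cauchy--Schwarz inequality gives $\langle G^{-1}Y,Y\rangle\le\sum\|x_k\|^2$. Therefore
\begin{equation}\label{G}
\langle G^{-1}P_\rho f,P_\rho f\rangle^{1/2}\le e^{o(\rho)}\kappa_\rho(\{f\}),\qquad f\in H\setminus\{0\}.
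\end{equation}

Let $\|y_o\|=1$ and $T_*=\max\{\tau,T_K\}$. By Duhamel's formula, $Z(t)=P_\rho y(t+\tau)$. Using $L=(\gamma_k-\Lambda)L_k$ as in \cite{M}, we find
\[
Z'=-\Lambda Z+Lu=-\sum_k\gamma_kL_kL_k^*G^{-1}Z,\qquad Z(0)=P_\rho e^{-\tau A}y_o.
\]
This equation determines $Z$, then $u$, then $y$. The function
\[
V=\langle G^{-1}Z,Z\rangle=\sum_k\|L_k^*G^{-1}Z\|^2
\]
satisfies $V'\le-4\rho V$, and $\|u\|^2\le NV$.

Let $\Y_\tau$ be the image of the unit ball under $e^{-\tau A}$. By Theorem \ref{main}, $\Y_\tau$ can be steered to zero without delay in any time larger than $T_*-\tau$. The same theorem with zero delay then gives $T_K(\Y_\tau)\le T_*-\tau$. By \eqref{G},
\[
\|u(t)\|\le e^{(T_*-\tau+o(1))\rho}\,e^{-2\rho t}.
\]
Apply Lemma \ref{state} to $y(\tau+\cdot)$. For $t\ge\tau$ we obtain
\[
\|y(t)\|+\|u(t-\tau)\|\le e^{(T_*-\tau+o(1))\rho-\omega(t-\tau)}\le e^{((1+\epsilon)T_*+o(1))\omega-\omega t}.
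\]
On $[0,\tau)$ the left side is bounded independently of $\omega$, and $T>\tau$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
By Theorem \ref{main}, it is enough to derive Assumption 4 from null controllability in some time $T$. Let $U=\mathbb C^r$. Starting from zero and without delay, apply the $i$th basis vector as input on $(0,1)$, and then a null control on $(1,T+1)$. Call this input $w_i$, and put $F=[\widehat w_1\ \cdots\ \widehat w_r]$. Since $xF(-x)\to I$ as $x\to+\infty$, the function $f=\det F$ is not identically zero.

By \eqref{duh}, $\Phi_\rho(\widehat w_i)=0$. So, by \eqref{Phi}, for every entire $U$-valued $g$,
\[
f(\Lambda)\Phi_\rho(g)=\Phi_\rho\big(F\,(\operatorname{adj}F)\,g\big)=0.
\]
Null controllability and \eqref{duh} show that the vectors $\Phi_\rho(g)$ fill $P_\rho H$. Thus $f(\Lambda)=0$ for all $\rho$, and $f$ vanishes at each eigenvalue to the order of its index. The function $e^{-r(T+1)z}f(z)$ is bounded in $\Re z>0$. Blaschke's condition gives $\sum_{\Re\lambda_j>0}\Re\lambda_j/(1+|\lambda_j|^2)<\infty$. As $\lambda_j\in\Sigma$, this is Assumption 4.
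\end{proof}

\begin{remark}
Assumption 4 cannot be dropped from Theorem \ref{main}. Take $H=\ell^2$, $A=\operatorname{diag}(1,2,3,\dots)$ and $B=(1,1,\dots)$. Lagrange's formula gives $\kappa_\rho\le C^\rho$, so $T_K<\infty$. Yet $T_{\min}=\infty$ by Theorem \ref{finite}.
\end{remark}

\begin{remark}
Long Jordan chains alone can create a minimal time. Let $H=\bigoplus_{n\ge1}\mathbb C[X]/(X^n)$, with orthonormal monomials. Let $A$ multiply the $n$th block by $n^4+X$, and let $B=(e^{-Tn^3}+X)_{n\ge1}$ with $T>0$. The distinct eigenvalues are far apart, and the eigenvectors of $A^*$ are observed with the subexponential loss $e^{-T\lambda^{3/4}}$.

The equation $\Phi_\rho(p)=P_\rho y$ reads $p(n^4+X)=y_n/(e^{-Tn^3}+X)$ modulo $X^n$, for $n^4\le\rho$. Over the unit ball, the largest Taylor coefficient on the right lies between $e^{Tn^4}$ and $ne^{Tn^4}$. Passing between these coefficients and $|p|_\rho$ costs $e^{O(N\log\rho)}$, by Newton's formula, and $N=O(\sqrt\rho)$. Hence $T_K=T$.
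\end{remark}

\section{The heat equation with nonlocal boundary conditions and delay control}
We apply these results in $H=L^2(0,\pi)$, $U=\mathbb C$, to
\begin{equation}\label{heat}
y_t=y''+q(x)y,\qquad y(t,0)=u(t-\tau),\qquad \ell(y(t))=0,
\end{equation}
where $q\in L^\infty(0,\pi)$ and $\ell$ has one of the forms
\[
\ell(y)=y(\pi)+\int_{[0,\pi)}y\,d\mu,\qquad
\ell(y)=y'(\pi)+\int_{[0,\pi)}y'\,d\mu+\int_{[0,\pi]}y\,d\nu.
\]
Here $\mu$ and $\nu$ are finite complex Borel measures. This class contains multipoint conditions, integral conditions and the example of \cite{M}.

Let $\phi_0(\cdot,z)$ and $\phi_1(\cdot,z)$ solve $-\phi''-q\phi=z\phi$, with Cauchy data $(1,0)$ and $(0,1)$ at $x=0$. Define the entire functions
\[
a(z)=\ell(\phi_1(\cdot,z)),\qquad b(z)=\ell(\phi_0(\cdot,z)).
\]

\begin{theorem}\label{nonloc}
System \eqref{heat} satisfies Assumptions 1--4, its resolvent is trace class, and $N(\rho)=O(\rho^{3/4})$. The $\lambda_j$ are the zeros of $a$, repeated according to their order. If $a$ and $b$ have a common zero, then $T_K=\infty$. Otherwise every $K_\rho$ has full rank and
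\[
T_K=\limsup_{n\to\infty}\frac{\log^+\big|(1/b)[\lambda_1,\dots,\lambda_n]\big|}{\Re\lambda_n},
\]
where the brackets denote a divided difference.
\end{theorem}
\begin{proof}
Let $r\in\{0,1\}$ be the order of $\ell$. For large $|s|$ with $|\arg s|\le3\pi/8$, consider
\[
-y''+s^2y=f,\qquad y(0)=v,\qquad \ell(y)=0.
\]
The particular solution $y_1=(2s)^{-1}e^{-s|\cdot|}*f$ satisfies $\|y_1\|\le C|s|^{-2}\|f\|$ and $\|y_1^{(j)}\|_\infty\le C|s|^{j-3/2}\|f\|$ for $j=0,1$. On the pair $e^{-sx}$, $e^{-s(\pi-x)}$, the functionals $y(0)$ and $s^{-r}\ell(y)$ have the matrix
\[
\begin{pmatrix}1&o(1)\\ O(1)&1+o(1)\end{pmatrix},
\]
by dominated convergence. So the problem has a unique solution, and
\[
\|y\|\le C|s|^{-2}\|f\|+C|s|^{-1/2}|v|.
\]
A Neumann series absorbs $q$. A sectorial operator on a Hilbert space is densely defined, so Assumptions 1 and 2 hold, with $\eta=1/4$. The resolvent maps into $H^2(0,\pi)$, so its singular values are $O(j^{-2})$. It is thus trace class, and Weyl's inequality gives $\sum|\lambda_j+c|^{-3/4}<\infty$. Hence $N(\rho)=O(\rho^{3/4})$.

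Let $W_zf$ solve $-y''-qy-zy=f$ with $y(0)=y'(0)=0$, and put $g_f(z)=\ell(W_zf)$. By Gronwall's lemma, $|a|$, $|b|$ and $|g_f|/\|f\|$ are at most $Ce^{C\sqrt{|z|}}$. We have
\begin{equation}\label{res}
(A-z)^{-1}f=W_zf-\frac{g_f}a\,\phi_1,\qquad D_z=\phi_0-\frac ba\,\phi_1.
\end{equation}
Choose $f_1\in H^2$ with $f_1(0)=f_1'(0)=0$ and $\ell(f_1)=1$. A multiple of $x^2e^{-s(\pi-x)}$ with large $s$ will do. With $f_0=-f_1''-qf_1$ we get $W_z(f_0-zf_1)=f_1$, hence
\begin{equation}\label{bez}
g_{f_0}(z)-z\,g_{f_1}(z)=1.
\end{equation}
So the $g_f$ have no common zero. By \eqref{res}, the poles of the resolvent are the zeros of $a$, with the same orders. This identifies the $\lambda_j$.

For a polynomial $p$, consider the function $(A-z)^{-1}f-D_zp(z)$. Its component in $\ker P_\rho$ is holomorphic near $\{\Re z\le\rho\}$. Its other component is $(\Lambda-z)^{-1}(P_\rho f-\Phi_\rho(p))$ plus a polynomial. By \eqref{res}, therefore,
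\[
\Phi_\rho(p)=P_\rho f\quad\Longleftrightarrow\quad bp\equiv g_f\ \text{ on }(-\infty,\rho].
\]
If $a$ and $b$ have a common zero, \eqref{bez} shows that $\kappa_\rho=\infty$ for all large $\rho$. Otherwise the unique solution of degree less than $N$ is $I(g_f/b)$, where $I$ denotes interpolation at $\lambda_1,\dots,\lambda_N$.

By Lemma \ref{int},
\begin{equation}\label{mult}
|I(gp)|_\rho\le e^{o(\rho)}|p|_\rho\qquad\text{if $\deg p<N$, $g$ is entire and }|g(z)|\le Ce^{C\sqrt{|z|}}.
\end{equation}
We have $I(g_f/b)=I(g_f\,I(1/b))$. Conversely, \eqref{bez} gives $I(1/b)=I(g_{f_0}/b)-I(z\,I(g_{f_1}/b))$. Thus $\log^+\kappa_\rho=\log^+|I(1/b)|_\rho+o(\rho)$. Finally, Newton's formula and \eqref{dd}, applied to the polynomial $I(1/b)$, give
\[
\log^+|I(1/b)|_\rho=\max_{n\le N(\rho)}\log^+\big|(1/b)[\lambda_1,\dots,\lambda_n]\big|+O(N\log\rho).
\]
Divide by $\rho$ and take the upper limit.
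\end{proof}

\begin{corollary}
\emph{(i)} If $q$ is constant and $\ell(y)=y'(0)+y'(\pi)+\alpha y(\pi)$ with $\alpha\ne0$, as in \cite{M}, then $T_K=0$ and $T_{\min}=\tau$.

\emph{(ii)} For system \eqref{three}, with $\xi$ irrational and $\vartheta=1/(1+\xi)$,
\[
T_K=\limsup_{m\to\infty}\frac{-\log|1+2\cos(2\pi m\vartheta)|}{4\vartheta^2m^2}.
\]
This number is zero for almost every $\xi$. It takes each value in $[0,\infty]$ on a dense set of $\xi$.
\end{corollary}
\begin{proof}
(i) With $k^2=z+q$ we have $a=1+\cos k\pi+\alpha k^{-1}\sin k\pi$ and $b=\alpha\cos k\pi-k\sin k\pi$. Hence $b^2+k^2a(a-2)=\alpha^2$. So there is no common zero and $I(1/b)=\alpha^{-2}I(b)$. Apply \eqref{mult}.

(ii) With $k^2=z$ we have $a=a_1a_2$ and $b=1+a_2b_1$, where
\[
a_1=\frac2k\sin\frac{k\pi(1+\xi)}2,\qquad a_2=\cos\frac{k\pi(1-\xi)}2,\qquad b_1=2\cos\frac{k\pi(1+\xi)}2.
\]
The zeros of $a_1$ are $z_m=4\vartheta^2m^2$, $m\ge1$, and $b(z_m)=1+2\cos(2\pi m\vartheta)\ne0$. At the zeros of $a_2$ we have $b=1$.

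Let $\beta_\rho=\max_{z_m\le\rho}|b(z_m)|^{-1}$. Evaluation at $z_m$ gives $\beta_\rho\le|I(1/b)|_\rho$. For the converse, let $p$ interpolate $1/b$ at the $z_m\le\rho$ only. These nodes are simple and at least $1$ apart, so $|p|_\rho\le N(2\rho)^N\beta_\rho$. The identity
\[
1/b-(1-a_2b_1p)=a_2b_1\,(p-1/b)
\]
shows that $I(1/b)=I(1-a_2b_1p)$. By \eqref{mult}, $|I(1/b)|_\rho\le e^{o(\rho)}\beta_\rho$. This proves the formula.

Put $x=3\vartheta\in(3/2,3)$. Then $|b(z_m)|$ is comparable to the distance from $mx$ to $\mathbb Z\setminus3\mathbb Z$. So $T_K=0$ unless $x$ is a Liouville number.

Now let $T\in[0,\infty)$, and let $P_n/Q_n$ denote the convergents of $x$. Start the continued fraction of $x$ with any prescribed block. After that, take $\lceil\exp(4TP_n^2/9)\rceil$ as the $(n+1)$st partial quotient. Since $z_{Q_n}\sim4P_n^2/9$ and $|Q_nx-P_n|$ is comparable to $1/Q_{n+1}$, we have
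\[
-\log|Q_nx-P_n|=(T+o(1))\,z_{Q_n}.
\]
For $Q_n\le m<Q_{n+1}$ we have $\operatorname{dist}(mx,\mathbb Z)\ge|Q_nx-P_n|$, so $T_K\le T$. Consecutive $P_n$ are coprime, so infinitely many are not divisible by $3$. Hence $T_K=T$. To obtain $T_K=\infty$, replace $T$ by $n$ in the partial quotients.
\end{proof}

\section{Cylindrical domains}
Second-order operators in several variables usually violate Assumption 4. In a cylinder, the formula for the minimal time nevertheless survives. Let $\mathcal O\subset\mathbb R^d$ be a smooth bounded connected domain with Dirichlet Laplacian $\Delta$, and let $\mathcal O_0\subset\mathcal O$ be open and nonempty. In $L^2(\mathcal O;H)$ consider
\begin{equation}\label{cyl}
y'+Ay-\Delta y=B\,1_{\mathcal O_0}u(t-\tau).
\end{equation}
For \eqref{heat}, this is a heat equation in $(0,\pi)\times\mathcal O$ controlled on $\{0\}\times\mathcal O_0$. Under gap-type hypotheses, such systems were treated in \cite{BBGO} when the minimal time is zero, and in \cite{A24} when it may be positive.

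\begin{theorem}
Suppose that $(A,B)$ satisfies Assumptions 1--3 and $N(\rho)=O(\rho^{1-\beta})$ for some $\beta\in(0,1)$. Then the minimal time of \eqref{cyl} is $\max\{\tau,T_K\}$, where $T_K$ is computed for $(A,B)$.
\end{theorem}
\begin{proof}
The bound on $N$ implies Assumption 4, with $\eps(\rho)=O(\rho^{-\beta})$. Let $(\mu_k,e_k)$ be orthonormal eigenpairs of $-\Delta$, and denote components along $e_k$ by a subscript $k$. If $w$ is the input in \eqref{cyl}, then $e^{\mu_kt}y_k$ solves \eqref{abs} with input $e^{\mu_kt}w_k$. Taking $k=1$ gives the lower bound.

Let $\max\{\tau,T_K\}<s_0<T$. Theorem \ref{main}, applied to each component, gives a null control $w^0\in L^\infty(\mathbb R;L^2(\mathcal O;U))$ supported in $[\tau,s_0]$. It acts on all of $\mathcal O$. Call two inputs equivalent if, for every $k$, their transforms $\widehat w_k(\cdot+\mu_k)$ agree in the sense of $\equiv$. By \eqref{duh} and Assumption 3, it suffices to find a bounded input equivalent to $w^0$ and supported in $[s_0,T]\times\mathcal O_0$. We adapt the iteration of Lebeau and Robbiano \cite{LR}, with two tools.

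First, put $\nu=2/\beta$. For small $h$ and $t_0\in[h,T]$, apply Proposition \ref{glue} with $p_n=1$, $\delta=1/6$ and $\rho_0=h^{-\nu}$. Then $C\eps_0\le h/4$. Summing over $n$ gives a scalar function $\Theta_{h,t_0}$, continuous in $t$ and $t_0$, with
\[
\operatorname{supp}\Theta_{h,t_0}\subset[t_0-h/2,t_0+h/2],\qquad \widehat\Theta_{h,t_0}\equiv1,\qquad \|\Theta_{h,t_0}\|_\infty\le e^{Ch^{-\nu}}.
\]

Second, let $\Pi_m$ project on the modes with $\mu_k\le m$. The spectral inequality \cite{LR,JL} states that $\|f\|_{L^2(\mathcal O)}\le Ce^{C\sqrt m}\|f\|_{L^2(\mathcal O_0)}$ on the range of $\Pi_m$. Hence $J_m=1_{\mathcal O_0}(\Pi_m1_{\mathcal O_0}\Pi_m)^{-1}\Pi_m$ satisfies $\Pi_mJ_m=\Pi_m$ and $\|J_m\|\le Ce^{C\sqrt m}$.

Take $h_0\le(T-s_0)/4$ small. Set $h_n=2^{-n}h_0$, $s_{n+1}=s_n+2h_n$, $m_0=0$, and $m_n=h_n^{-\nu-3}$ for $n\ge1$. Suppose that $w^n$ is supported in $[0,s_n]$ and $\Pi_{m_n}w^n=0$. Define
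\[
\tilde w(t)=\int_0^{s_n}\Theta_{h_n,\,s_n+3h_n/2-s}(t-s)\,e^{(t-s)\Delta}w^n(s)\,ds.
\]
This input is supported in $[s_n+h_n,s_{n+1}]$. By Fubini's theorem it is equivalent to $w^n$. Put $v^{n+1}=J_{m_{n+1}}\tilde w$ and $w^{n+1}=\tilde w-v^{n+1}$. Then $\Pi_{m_{n+1}}w^{n+1}=0$. Since $t-s\ge h_n$ in the integral,
\[
\|v^{n+1}\|_\infty+\|w^{n+1}\|_\infty\le C\exp\big(Ch_n^{-\nu}+C\sqrt{m_{n+1}}-m_nh_n\big)\|w^n\|_\infty.
\]
The term $m_nh_n=h_n^{-\nu-2}$ dominates for large $n$. So $w^n\to0$ and $\sum_{n\ge1}v^n$ converges uniformly. Its sum is the required input.
\end{proof}

\section{Conclusions}
Under Assumptions 1--4, the Kalman matrices of the spectral truncations determine both the minimal control time and the upper exponential growth rate of the overshoot, whatever the Jordan structure and the clustering of the eigenvalues. A constant delay enters only through a maximum. When the resolvent is trace class and $T_K<\infty$, the proportional design is optimal on this exponential scale.

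We have not treated controllability at the critical time itself, nor the subexponential part of the cost. Second-order problems on general domains in several variables, including the Navier--Stokes equations, lie outside Assumption 4 and are not covered.

\end{document}
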